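# Rotation Averaging, Duality Gaps and Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lagrangian dual of chordal least-squares rotation averaging on SO(3) is exact when the noise is small compared with the connectivity of the camera graph. On a single cycle it is exact at every noise level. We determine how far this independence of noise extends when exactness is relaxed to a bounded ratio between the optimal cost and the dual bound. Over arbitrary measurements and nonnegative edge weights, the ratio is bounded on a family of graphs if and only if the family has bounded treewidth. For treewidth $k$ it is $O(k\log k)$, whatever the number of cameras, and it can be of order at least $\sqrt k$.

Stronger relaxations do not change this classification. On every instance, a sum-of-squares certificate of degree $2r$ exceeds the Lagrangian bound by a factor of at most $O(r^2)$.

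## 1. Introduction

In rotation averaging one recovers camera orientations from noisy relative rotations measured along the edges of a graph. The problem is non-convex, and the standard way to certify a solution is to compare its cost with the Lagrangian dual, a semidefinite program (SDP).

Eriksson, Olsson, Kahl and Chin [7] proved two results about this dual. The first guarantees exactness when the residuals of a stationary point lie below a threshold determined by the Fiedler value and the maximal degree. For a long image sequence that threshold tends to zero. The second concerns cycles, which are among the least connected graphs and yet have no duality gap for any measurements. This suggests that a property other than connectivity governs the dual when nothing is assumed about the noise.

We show that this property is treewidth. Exactness itself is fragile: gaps already appear with four planar rotations [5]. We therefore study the ratio of the optimal cost to the dual bound. Our analysis reduces the rounding of an SDP solution to a choice of quaternion signs, subject to linear equations modulo two. These equations can be solved along a tree decomposition. When they have no solution, a low-degree certificate cannot detect it.

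**Related work.** Exactness at low noise has been proved for complete graphs [12, 20] and for general graphs [7, 14, 17]. For arbitrary noise, the closest result is the Cheeger inequality of Bandeira, Singer and Spielman [3]. It bounds the ratio for a spectral relaxation over $\mathrm O(d)$ by a constant multiple of $d^3$ divided by the normalized spectral gap, so it also deteriorates on long sequences. Constant factors for the maximization form [2] allow an additive error proportional to the total weight, and give no ratio for the least-squares cost. Relaxations whose order grows with the treewidth are classically exact for discrete problems [19], but their size is exponential in the treewidth. Our upper bound concerns the basic dual.

Several of our tools have earlier sources. The sign equations represent the second Stiefel–Whitney class. Averaging over singular projections is familiar from Hardt and Lin [9]. Our functional on parities is the construction of Grigoriev [8] and Schoenebeck [18], and SDP solutions have been lifted to stronger relaxations for unique games [10, 16]. The intuition that graphs of bounded treewidth are one-dimensional is made precise in [13], although we do not use that theorem. The lower bounds adapt the logarithmic energy of a vortex [4] to a graph resembling Merenkov's slit carpet [15] and Arora's portal dissection [1].

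We prove the following for the chordal cost on SO(3).

- On graphs of treewidth $k$ the ratio is $O(k\log k)$ for all weights and measurements. Given a tree decomposition of that width, polynomial-time rounding achieves this bound.
- On every instance, certificates of degree $2r$ improve the dual bound by a factor $O(r^2)$ at most.
- Every graph of treewidth $k$ has a weighted instance with ratio $\Omega(\log k)$. Some planar graphs have ratio $\Omega(\sqrt k)$, even with unit weights and arbitrarily small noise.

The worst-case growth between $\sqrt k$ and $k\log k$ remains open. Our absolute constants are large and have not been optimized.

### 1.1. Notation and Conventions

The camera graph is $G=(V,E)$, with $n=|V|$. A *tree decomposition* is a rooted tree of subsets of $V$, called *bags*, such that each edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its *width* is the largest bag size minus one. The *treewidth* is the least possible width.

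We write $\|\cdot\|$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $C_m$ may depend on $m$. Bits are added modulo two.

If unit quaternions $a,b$ represent rotations $A,B$, then $\|A-B\|^2=8(1-\langle a,b\rangle^2)$. Hence

$$2\min_\pm|a\pm b|\le\|A-B\|\le2\sqrt2\,\min_\pm|a\pm b|.\tag{1}$$

For $A$ of full column rank, let $\operatorname{pol}A=A(A^TA)^{-1/2}$. Then $\operatorname{pol}(AQ)=(\operatorname{pol}A)Q$ for orthogonal $Q$, and (compare [11])

$$\|\operatorname{pol}A-\operatorname{pol}B\|\le 2\|A-B\|/\sigma_{\min}(A).\tag{2}$$

To see this, put $U=\operatorname{pol}A$ and $W=\operatorname{pol}B$, and write $A=UH$. Then

$$\langle A,U-W\rangle=\tfrac12\operatorname{tr}\big(H(U-W)^T(U-W)\big)\ge\tfrac12\sigma_{\min}(A)\|U-W\|^2.$$

Add the analogous inequality $\langle B,W-U\rangle\ge0$ and apply Cauchy–Schwarz.

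## 2. Problem Statement

An *instance* assigns to each edge a weight $w_{ij}\ge0$ and a measurement $\tilde R_{ij}=\tilde R_{ji}^T\in\mathrm{SO}(3)$. The primal value is

$$P=\min_{R\in\mathrm{SO}(3)^n}f(R),\qquad f(R)=\sum_{(i,j)\in E}w_{ij}\|R_i\tilde R_{ij}-R_j\|^2.$$

The dual of the Lagrangian dual optimizes over positive semidefinite matrices with identity diagonal blocks [7]. It is strictly feasible, so the two programs have the same value. Factoring the matrix and keeping the constant term of $f$, this value is

$$D=\min\Big\{\sum_{(i,j)\in E}w_{ij}\|Y_i\tilde R_{ij}-Y_j\|^2\;:\;N\ge3,\ Y_i\in\mathbb R^{N\times3},\ Y_i^TY_i=I\Big\}.\tag{3}$$

Strong duality means $P=D$. Let $\Gamma(G)$ be the least $\gamma\ge1$ such that $P\le\gamma D$ for every instance on $G$.

We also consider stronger lower bounds. Call a real function on $\mathrm{SO}(3)^n$ *$r$-local* if it is a finite sum of arbitrary functions that each depend on at most $r$ cameras. Define

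$$D_r=\sup\{\gamma:\ f-\gamma\text{ is a finite sum of squares of $r$-local functions}\}.$$

A polynomial of degree $r$ in the entries of the rotations is $r$-local. Thus $D_r$ dominates the sum-of-squares relaxation of degree $2r$, with the determinant constraints and any redundant equalities included. Valid inequalities on at most $s$ cameras are covered by $D_{r+s}$, since their square roots can be absorbed into the squares. A dual certificate is a sum of squares of linear forms, so

$$D\le D_1\le D_2\le\dots\le P.$$

## 3. Rounding Conditions

Throughout this section, $Y$ is any feasible point of (3).

### 3.1. The Geometry of a Relaxed Solution

We first reduce to a fixed dimension.

**Lemma 3.1.** *Let $\Xi$ be a standard Gaussian $7\times N$ matrix. Put $Z_i=\operatorname{pol}(\Xi Y_i)$ and $\delta_{ij}=\|Z_i\tilde R_{ij}-Z_j\|$. Then every edge satisfies $\mathbb E\,\delta_{ij}^2\le C\|Y_i\tilde R_{ij}-Y_j\|^2$.*

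*Proof.* The matrix $A=\Xi Y_j$ is standard Gaussian of size $7\times3$. Each diagonal entry of $(A^TA)^{-1}$ is the inverse squared distance from one column to the span of the other two. It is therefore an inverse $\chi^2_5$ variable, which has a finite second moment. Hence $\mathbb E\,\sigma_{\min}(A)^{-4}\le C$. Also $\mathbb E\|\Xi M\|^4\le C\|M\|^4$ for any fixed matrix $M$. Apply (2) with $B=\Xi Y_i\tilde R_{ij}$, followed by Cauchy–Schwarz. ∎

Now fix $Z$. Let $x_i\in\mathbb R^{35}$ be the exterior product of the three columns of $Z_i$, and put $\rho_{ij}=|x_i-x_j|$. The $x_i$ are unit vectors with $\langle x_i,x_j\rangle=\det(Z_i^TZ_j)$. Multiplying $Z_i$ on the right by a rotation does not change $x_i$. Replacing one column at a time therefore gives

$$\rho_{ij}\le\sqrt3\,\delta_{ij}\qquad\text{for }(i,j)\in E.\tag{4}$$

Call a set of cameras *small* if $\rho_{ij}\le1/10$ for all its pairs. For such a pair, $Z_i^TZ_j$ has determinant $1-\rho_{ij}^2/2$ and singular values at most one. Each singular value is thus at least $1-\rho_{ij}^2/2$. The matrix $Q_{ij}=\operatorname{pol}(Z_i^TZ_j)$ is a rotation, and

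$$\|Z_iQ_{ij}-Z_j\|^2=2\sum_{a=1}^3\big(1-\sigma_a(Z_i^TZ_j)\big)\le3\rho_{ij}^2.\tag{5}$$

If the pair is also an edge, (4) and (5) give

$$\|Q_{ij}-\tilde R_{ij}\|\le4\delta_{ij}.\tag{6}$$

Choose unit quaternions $q_{ij}$ representing $Q_{ij}$, with $q_{ji}=\bar q_{ij}$ and $q_{ii}=1$.

**Lemma 3.2.** *For each small triple there is a unique bit $\omega(h,i,j)$ such that*

$$|q_{hi}q_{ij}-(-1)^{\omega(h,i,j)}q_{hj}|\le4\rho_{ij}.\tag{7}$$

*On each small set $S$ there is a symmetric function $\tau:S\times S\to\{0,1\}$ with*

$$\tau(h,i)+\tau(i,j)+\tau(j,h)=\omega(h,i,j)\qquad\text{for all }h,i,j\in S.\tag{8}$$

*The other such functions are exactly $\tau(i,j)+b_i+b_j$, for bits $b_i$.*

*Proof.* We have $Q_{hi}Q_{ij}=\operatorname{pol}(Z_h^TZ_iQ_{ij})$ and $\sigma_{\min}(Z_h^TZ_j)\ge1/2$. By (2) and (5), $\|Q_{hi}Q_{ij}-Q_{hj}\|\le8\rho_{ij}$. Now (1) gives (7), and the sign is unique because $4\rho_{ij}\le0.4$. It is the sign of $\operatorname{Re}(q_{hi}q_{ij}q_{jh})$, so $\omega$ is symmetric in its arguments.

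For $l,h,i,j\in S$, apply (7) twice to each bracketing of $q_{lh}q_{hi}q_{ij}$. Each bracketing places the product within $0.8$ of one of $\pm q_{lj}$, so the two signs agree:

$$\omega(l,h,i)+\omega(l,i,j)=\omega(h,i,j)+\omega(l,h,j).$$

Thus $\tau=\omega(l,\cdot,\cdot)$ solves (8) for any $l\in S$. The difference $\beta$ of two solutions sums to zero on every triple, so $\beta(i,j)=\beta(l,i)+\beta(l,j)$. Conversely, adding $b_i+b_j$ preserves (8). ∎

We call a solution of (8) a *primitive* on $S$. Its restriction to a subset is again a primitive.

### 3.2. A Sufficient Condition for Rounding

We cover the cameras by small sets and blend local solutions on them.

For $y\in\mathbb R^m$ and $\alpha\in\mathbb Z^m$, let $\pi_\alpha(y)$ be the probability that $\lfloor y+\theta\mathbf 1\rfloor=\alpha$, where $\theta$ is uniform in $[0,1)$. At most $m+1$ of these numbers are nonzero, and $\pi_\alpha(y)>0$ implies $|y-\alpha|_\infty<1$. Moreover,

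$$|\pi(y)-\pi(y')|\le2|y-y'|_1,\qquad|\pi(y)|\ge(m+1)^{-1/2}.$$

The normalized map $\Phi=\pi/|\pi|$ is therefore $C_m$-Lipschitz.

Given points $y_i\in\mathbb R^m$, one per camera, put $\varphi(i)=\Phi(y_i)$. The nonempty sets $U_\alpha=\{i:\varphi_\alpha(i)>0\}$ are called *charts*. Assume that all charts are small, and choose a center $c_\alpha\in U_\alpha$ for each.

A family of bits $\eta_{\alpha i}$, indexed by the pairs with $i\in U_\alpha$, is *coherent on the edge $(i,j)$* if

$$\eta_{\alpha i}+\eta_{\alpha j}+\omega(c_\alpha,i,j)\tag{9}$$

has the same value for all charts containing both $i$ and $j$. Given any family of bits, draw independent standard Gaussian quaternions $\xi_\alpha$ and set

$$g_i=\sum_{\alpha:\,i\in U_\alpha}(-1)^{\eta_{\alpha i}}\varphi_\alpha(i)\,\xi_\alpha q_{c_\alpha i},\qquad R_i=\text{the rotation of }g_i/|g_i|.\tag{10}$$

**Lemma 3.3.** *If the charts are small and the bits are coherent on $(i,j)$, then*

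$$\mathbb E_\xi\|R_i\tilde R_{ij}-R_j\|^2\le C_m\big(\delta_{ij}^2+|y_i-y_j|^2\big).$$

*Proof.* If no chart contains both cameras, then $|\varphi(i)-\varphi(j)|^2=2$. The squared residual is at most $8$, so the claim follows from the Lipschitz bound on $\Phi$.

Otherwise let $\epsilon$ be the common value of (9), and put $q=(-1)^\epsilon q_{ij}$. Write $g_iq-g_j=\sum_\alpha\xi_\alpha a_\alpha$. Then

$$|a_\alpha|\le|\varphi_\alpha(i)-\varphi_\alpha(j)|+4\rho_{ij}\varphi_\alpha(j).$$

For charts containing both cameras this follows from (7) and coherence. For the other charts it is immediate. Hence $g_iq-g_j$ is a standard Gaussian quaternion scaled by some $s\le|\varphi(i)-\varphi(j)|+4\rho_{ij}$.

The vector $g_j$ is standard Gaussian in $\mathbb R^4$, so $\mathbb E|g_j|^{-3}<\infty$. Hölder's inequality gives

$$\mathbb E\left|\frac{g_iq}{|g_i|}-\frac{g_j}{|g_j|}\right|^2\le4\,\mathbb E\frac{|g_iq-g_j|^2}{|g_j|^2}\le4\big(\mathbb E|g_iq-g_j|^6\big)^{1/3}\big(\mathbb E|g_j|^{-3}\big)^{2/3}\le Cs^2.$$

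The claim now follows from (1), (4) and (6). ∎

## 4. Main Result

### 4.1. Duality Gap Theorems

**Theorem 4.1 (Treewidth bound).** *Suppose that $G$ has a tree decomposition of width $k\ge1$. For all measurements and every feasible point $Y$ of (3), there are random rotations $R_i\in\mathrm{SO}(3)$ with*

$$\mathbb E\|R_i\tilde R_{ij}-R_j\|^2\le Ck\log(2k)\,\|Y_i\tilde R_{ij}-Y_j\|^2\qquad\text{for every }(i,j)\in E.$$

*In particular, $P\le Ck\log(2k)\,D$ for all nonnegative weights.*

**Image sequences.** Suppose that $n$ cameras form a closed orbit and each is matched to the next $b$. The treewidth is at most $2b$, and each extra loop-closing edge raises it by at most one. For the orbit, the general residual threshold of [7] is $O(b^2/n^2)$. Theorem 4.1 gives a ratio $O(b\log(2b))$ for any $n$ and any measurements, including gross outliers.

The next theorem needs no assumption on the graph.

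**Theorem 4.2 (Higher-order certificates).** *For every instance and every integer $r\ge1$,*

$$D\le D_r\le Cr^2D.$$

A higher-order relaxation may well close a small gap. The theorem says that closing a gap of ratio $P/D$ requires order at least $c\sqrt{P/D}$.

**Graphs of large treewidth.** The converse to Theorem 4.1 is proved in the supplementary material.

**Theorem 4.3 (Lower bounds).**

1. *Every graph of treewidth $k\ge1$ has $\Gamma(G)\ge c\log k$.*
2. *For every $k\ge1024$ and $\alpha>0$ there is a unit-weight instance on a planar graph of treewidth at most $k$ with $P>0$ and $P\ge c\sqrt k\,D$. All its measurements lie within angle $\alpha$ of a common ground truth.*

Together, the three theorems give the classification.

**Corollary 4.1.** *For any family of graphs, the following are equivalent.*

1. *The family has bounded treewidth.*
2. *There is a $\gamma$ such that $P\le\gamma D$ for all weighted instances on the family.*
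3. *There are $r$ and $\gamma$ such that $P\le\gamma D_r$ for all weighted instances on the family.*

*For minor-closed families, the equivalence also holds with unit weights only.*

*Proof.* Theorem 4.1 gives $1\Rightarrow2$, Theorem 4.2 gives $2\Leftrightarrow3$, and Theorem 4.3(1) gives $2\Rightarrow1$. A minor-closed family of unbounded treewidth contains all grids [6], and hence all planar graphs. For unit weights, Theorem 4.3(2) therefore gives $2\Rightarrow1$. ∎

**Dependence on the order.** The factor in Theorem 4.2 must grow polynomially in $r$. Given a tree decomposition of width $k$, dynamic programming writes $f-P$ as a sum of nonnegative functions of single bags. Taking their square roots shows that $D_{k+1}=P$. By Theorem 4.3(2), the ratio $D_r/D$ can therefore be at least $c\sqrt r$.

### 4.2. Proof of Theorem 4.1

Given points $y_i$, call two cameras *linked* if $|y_i-y_j|_\infty<2$. Any two cameras in one chart are linked. The *clusters* of a set of cameras are its connected components under this relation, using only cameras of that set.

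**Lemma 4.1.** *If every chart and every cluster of every bag is small, then there are bits $\eta_{\alpha i}$ that are coherent on all edges.*

*Proof.* We first assign a bit $\sigma(i,j)$ to every linked pair that shares a bag. We require that, on each cluster of each bag, $\sigma$ agrees with some primitive on all linked pairs.

Process the bags with parents before children. At the root, choose any primitive on each cluster. Now let $S$ be a cluster of a bag with parent $B$, and choose a primitive $\tau$ on $S$. By the subtree property, the pairs in $S$ that already have a value are the linked pairs in $S\cap B$.

Each cluster $A$ of $S\cap B$ lies in a cluster of $B$. So $\sigma$ agrees with a primitive on $A$, and Lemma 3.2 gives bits $b_i$ with

$$\sigma(i,j)=\tau(i,j)+b_i+b_j$$

for the linked pairs of $A$. The sets $A$ are disjoint, and no linked pair joins two of them. Put $b_i=0$ on $S\setminus B$ and use the same formula for all linked pairs of $S$. This extends $\sigma$ as required.

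Next fix a chart $U_\alpha$. For each bag $B$, the cameras of $U_\alpha\cap B$ are pairwise linked, so $\sigma$ is a primitive on this set. So is $\omega(c_\alpha,\cdot,\cdot)$. By Lemma 3.2, the equations

$$\eta_{\alpha i}+\eta_{\alpha j}=\sigma(i,j)+\omega(c_\alpha,i,j),\qquad i,j\in U_\alpha\cap B,$$

have a solution. The solutions for a bag and its parent differ by a constant on their common cameras. Adjusting constants from the root downward gives one solution on all of $U_\alpha$. Every edge lies in a bag, so (9) equals $\sigma(i,j)$ for every chart containing that edge. ∎

Taking $y_i=Ckx_i$ would make all clusters small, because a bag has at most $k+1$ cameras. This gives a ratio $O(k^2)$. To do better, we stretch only a few random intervals. A bag may bridge all of them, but we can assign the repair to a set of cameras for which this event is unlikely.

**Lemma 4.2.** *Let the bags have size at most $K$, where $K\ge2$, and let $t_i\in\mathbb R$ for $i\in V$. There are random reals $u_i,v_i$ with the following properties.*

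1. *No sequence of cameras within one bag leads from $\{t\le0\}$ to $\{t\ge1\}$ while changing both $u$ and $v$ by less than $2$ at every step.*
2. *If $i$ and $j$ share a bag, then $\mathbb E[(u_i-u_j)^2+(v_i-v_j)^2]\le CK\log K\,(t_i-t_j)^2$.*

*Proof.* Divide $(0,1)$ into $J=2K$ open intervals of length $1/J$. Draw $s=\lceil3\log_2K\rceil$ of them independently and uniformly, and let $W$ be their union. Put

$$u_i=6J\cdot\operatorname{length}\big(W\cap(-\infty,t_i]\big).$$

For each of the $J$ intervals $I$, form a graph on $\{i:t_i\in I\}$ by joining cameras that share a bag. Call its components the *patches* of $I$. The bags meeting a patch form a subtree, which has a unique top bag. Neither the patches nor their top bags depend on the draws.

*Mark* a patch if, for every drawn interval, its top bag contains a camera whose $t$-value lies in that interval. A bag meets at most $K$ intervals, so a given patch is marked with probability at most $2^{-s}\le K^{-3}$. Put

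$$v_i=6KJ\operatorname{dist}(t_i,\mathbb R\setminus I)$$

if $i$ lies in a marked patch of $I$, and put $v_i=0$ otherwise.

Suppose that a sequence in a bag $B$ violates property 1. Removing repetitions leaves fewer than $K$ steps. The sequence starts with $v=0$, so $v<2K$ throughout. It must visit the closed middle third of each drawn interval, since jumping over that third changes $u$ by at least $2$.

Choose one such camera for each drawn interval, and consider their patches. All these patches meet $B$, so their top bags lie on the path from $B$ to the root. Each patch meets every bag between $B$ and its own top bag. The top bag nearest to $B$ therefore meets all the chosen patches, and its patch is marked. The chosen camera in that patch has $v\ge6KJ/(3J)=2K$, a contradiction.

For property 2, each real number lies in $W$ with probability at most $s/J$. By Cauchy–Schwarz,

$$\mathbb E(u_i-u_j)^2\le36Js\,(t_i-t_j)^2.$$

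If $t_i$ and $t_j$ lie in the same interval, the two cameras lie in the same patch. Otherwise both $v_i$ and $v_j$ lie in $[0,6KJ|t_i-t_j|]$. In either case $|v_i-v_j|\le6KJ|t_i-t_j|$. This difference vanishes unless one of at most two fixed patches is marked. Hence

$$\mathbb E(v_i-v_j)^2\le2K^{-3}(6KJ)^2(t_i-t_j)^2=288K(t_i-t_j)^2.\qquad∎$$

To finish the proof of the theorem, put $K=k+1$ and $\varepsilon=1/200$. For each coordinate $a\in\{1,\dots,35\}$ and each integer $-200\le l<200$, apply Lemma 4.2 to $t_i=x_i^a/\varepsilon-l$. Let $y_i$ consist of $x_i/\varepsilon$ and all the resulting pairs $(u_i,v_i)$. Its dimension $m$ is an absolute constant.

Within a chart, each coordinate of $x$ varies by less than $2\varepsilon$. The same holds within a cluster of a bag. Otherwise the range of that coordinate would span a whole interval $[l\varepsilon,(l+1)\varepsilon]$, contrary to property 1. Since $2\varepsilon\sqrt{35}<1/10$, all charts and clusters are small, and Lemma 4.1 supplies coherent bits.

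By property 2 and (4), conditionally on $Z$, every edge satisfies

$$\mathbb E|y_i-y_j|^2\le Ck\log(2k)\,\delta_{ij}^2.$$

Lemmas 3.3 and 3.1 now give the bound for each edge. Taking $Y$ optimal and summing with the weights proves Theorem 4.1. ∎

### 4.3. Proof of Theorem 4.2

Take $Y$ optimal and fix $Z$ as in Section 3.1. Put $\Delta=108r$ and $y_i=120\Delta\,x_i\in\mathbb R^{35}$. Each camera lies in at most $36$ charts. Each chart has $\rho$-diameter at most $2\sqrt{35}/(120\Delta)<1/(10\Delta)$.

Globally coherent bits need not exist. We construct instead a functional that acts, in low degree, like an expectation over coherent bits.

Form the bipartite graph whose nodes are the cameras and the chart indices, with an arc $(\alpha,i)$ whenever $i\in U_\alpha$. The bits $\eta$ are indexed by its arcs. For a set $S$ of arcs, put $\chi_S=\prod_{(\alpha,i)\in S}(-1)^{\eta_{\alpha i}}$. Every function of the bits is a unique linear combination of the $\chi_S$. Its *degree* is the largest $|S|$ that occurs.

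**Lemma 4.3.** *There is a linear functional $\mathcal L$ on functions of degree at most $\Delta$, with $\mathcal L(1)=1$, such that:*

1. *$\mathcal L(F^2)\ge0$ whenever $F$ has degree at most $\Delta/3$.*
2. *For each edge $(i,j)$, on functions of the bits at $i$ and $j$, $\mathcal L$ is the expectation under a distribution of bits that are coherent on $(i,j)$.*

*Proof.* Let $A$ be a set of at most $\Delta$ arcs. In each connected component of $A$, the cameras and the centers of the charts together form a small set. Choose a primitive $\tau$ on this set. Give every node an independent uniform bit $b$, and let $\nu_A$ be the distribution of

$$\eta_{\alpha i}=\tau(c_\alpha,i)+b_\alpha+b_i,\qquad(\alpha,i)\in A.\tag{11}$$

By Lemma 3.2, another choice of primitive only shifts the uniform bits. Thus $\nu_A$ is well defined. Restricting the primitives shows that its marginal on $A'\subseteq A$ is $\nu_{A'}$.

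Set $\mathcal L(\chi_S)=\mathbb E_{\nu_S}\chi_S$ for $|S|\le\Delta$. On functions of the bits in $A$, the functional $\mathcal L$ is then expectation under $\nu_A$.

For property 1, let $\partial S$ be the set of nodes of odd degree in $S$, and consider sets of size at most $\Delta/3$. By (11), $\chi_S\chi_T$ has mean zero if $\partial S\ne\partial T$, and is almost surely constant if $\partial S=\partial T$. In each class of sets with a common $\partial S$, fix a representative $S_0$. For $S,T$ in that class, both $\chi_S\chi_{S_0}$ and $\chi_T\chi_{S_0}$ are constant under $\nu_{S\cup T\cup S_0}$. Therefore

$$\mathcal L(\chi_S\chi_T)=\mathcal L(\chi_S\chi_{S_0})\,\mathcal L(\chi_T\chi_{S_0}).$$

The matrix $(\mathcal L(\chi_S\chi_T))_{S,T}$ is thus block diagonal, with positive semidefinite blocks of rank one.

For property 2, let $A$ consist of the at most $72$ arcs at $i$ and $j$. If the two cameras share no chart, coherence is automatic. Otherwise they lie in one component of $A$. By (8) and (11), expression (9) then equals $\tau(i,j)+b_i+b_j$, which does not depend on $\alpha$. ∎

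Now suppose that $f-\gamma=\sum_aF_a^2$ with each $F_a$ being $r$-local. Substitute the rotations (10). For almost every $\xi$ they are defined for all choices of the bits, and each $R_i$ depends on at most $36$ bits. Each $F_a$ therefore has degree at most $36r=\Delta/3$. Property 1 gives

$$\gamma\le\sum_{(i,j)\in E}w_{ij}\,\mathcal L\big(\|R_i\tilde R_{ij}-R_j\|^2\big).$$

The functional $\mathcal L$ does not depend on $\xi$. Average over $\xi$, and use property 2, Lemma 3.3 and (4), to obtain $\gamma\le Cr^2\sum w_{ij}\delta_{ij}^2$. Averaging over $Z$ gives $\gamma\le Cr^2D$. ∎

## 5. Approximating the Rotation Averaging Problem

The proof of Theorem 4.1 gives the following procedure.

**Algorithm 1.** *Input:* a feasible point $Y$ of (3) and a tree decomposition of width $k$.

1. Draw $\Xi$ and compute the frames $Z_i$ and points $x_i$.
2. Draw the intervals of Lemma 4.2, mark the patches, and form the points $y_i$ and their charts.
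3. Compute $\sigma$ and then $\eta$ by passes down the tree, as in Lemma 4.1.
4. Draw the $\xi_\alpha$ and return the rotations (10).

There are $O(n)$ charts. Each step uses only matrix products, polar factors of fixed size, graph searches and additions of bits. In exact real arithmetic, the running time is polynomial in the input size, with no exponential dependence on $k$.

By Markov's inequality, with probability at least $1/2$ the output costs at most $Ck\log(2k)$ times the cost of $Y$. The point $Y$ need not be optimal, so it may come from a feasible iterate of an SDP solver.

## 6. Conclusions

For weighted chordal rotation averaging on SO(3), the Lagrangian dual stays within a constant factor of the optimum for all measurements exactly on families of bounded treewidth. This is the full extent to which the noise independence of cycles survives as a bounded ratio. No sum-of-squares relaxation of fixed degree enlarges the class, because on every instance its value is within a constant factor of the dual.

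Two growth rates remain undetermined. The worst ratio at treewidth $k$ lies between order $\sqrt k$ and $k\log k$. The largest gain of $D_r$ over $D$ lies between order $\sqrt r$ and $r^2$.

## Supplementary Material

### Proof of Theorem 4.3

We force one full turn around the boundary of a grid. The relaxation fills in this turn at bounded cost, whereas rotations pay at every length scale. Cutting slits into the grid preserves this behavior and greatly reduces the treewidth.

**The instances.** Let $L\ge4$ and $M=2^L$. The *plain grid* has vertex set $\{1,\dots,M\}^2$ and unit weights. Its cells are indexed by their lower left corners $(a,b)$, where $1\le a,b<M$.

For the *slit grid*, assume that $L$ is a power of two. Let $2^{\nu(a)}$ be the largest power of two dividing $a$, and put $\ell(a)=2^{\nu(a)}/L^2$. In each column with $\ell(a)\ge4$, call every maximal run of cells $(a,b)$ with $\ell(a)\nmid b$ a *slit*. Such a slit $S$ has $\ell(a)-1$ cells and perimeter $|\partial S|=2\ell(a)$. Define slits in rows in the same way.

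The slits are disjoint, because a cell in both a vertical and a horizontal slit would satisfy $\nu(b)<\nu(a)$ and $\nu(a)<\nu(b)$. Delete every edge separating two cells of the same slit, so that each slit becomes one face. Give each remaining edge the weight

$$w_e=1+L\sum_{S:\,e\in\partial S}|\partial S|.$$

There are $M/2^{j+1}$ columns with $\nu(a)=j$. If they carry slits, each has $M/\ell(a)$ of them, and together they contribute $2M^2/L^2$ to $\sum_S|\partial S|^2$. Summing over at most $L$ values of $j$ and both directions gives, for either grid,

$$\sum_ew_e\le6M^2.\tag{12}$$

Rescale the grid to the square $[-1,1]^2\subset\mathbb C$, and let $z_i$ be the position of vertex $i$. Give all grid edges the measurement $I$. Add an anchor camera $o$, joined to each boundary vertex $i$ by an edge of weight $\Lambda$. The measurement $\tilde R_{oi}$ is the rotation about the third axis through the angle $\arg z_i$. The resulting graph is planar.

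**Lemma A.1.** *For either anchored grid, $D\le C$, uniformly in $L$ and $\Lambda$.*

*Proof.* For $z\in\mathbb C$, normalize $(z,\max(0,1-|z|))$ to a unit vector $(a,b)\in\mathbb C^2$. Write $[a]$ for the real $2\times2$ matrix of multiplication by $a$, and put

$$Y(z)=\begin{pmatrix}[a]&0\\ [b]&0\\ 0&1\end{pmatrix}\in\mathbb R^{5\times3}.$$

Then $Y(z)^TY(z)=I$. The vector being normalized has length at least $1/\sqrt2$, so $Y$ is Lipschitz. Take $Y_i=Y(z_i)$ and $Y_o=Y(1)$. Anchor edges cost nothing, since $|z_i|\ge1$ on the boundary. A grid edge costs at most $Cw_e/M^2$, and (12) completes the proof. ∎

**Lemma A.2.** *For either anchored grid, $P\ge(L-2)/40$ when $\Lambda$ is sufficiently large.*

*Proof.* We may fix $R_o=I$. By compactness, as $\Lambda\to\infty$, the value $P$ tends to the minimum with all anchor measurements satisfied exactly. Fix rotations satisfying these measurements, and put $r_e=\|R_i-R_j\|$ for each grid edge $e=(i,j)$. It suffices to show that $\sum_ew_er_e^2\ge(L-2)/20$.

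Choose a unit quaternion for each camera. Call a set of edges *odd* if an odd number of its edges join quaternions with negative inner product. Following an odd cycle and always choosing the nearer sign leads from a quaternion to its negative. By (1), the residuals on such a cycle sum to at least $4$.

The boundary of a union of faces decomposes into cycles. Therefore

$$\sum_{e\in\partial A}r_e\ge4\quad\text{for every union $A$ of faces with odd boundary.}\tag{13}$$

Parity of the boundary is additive over disjoint unions of faces. The outer boundary is odd, because a full turn about one axis reverses the sign of the quaternion.

If some slit has odd boundary, (13) and Cauchy–Schwarz show that its edges alone cost at least $16L$. We may thus assume that every slit has even boundary.

Fix $t\in\{1,2,4,\dots,2^{L-3}\}$ and a shift $s\in\{0,\dots,t-1\}$. Partition the cells into *tiles* according to the pair $(\lfloor(a-s)/t\rfloor,\lfloor(b-s)/t\rfloor)$. Call a slit *cut* if it meets more than one tile. Removing the cells of cut slits from a tile leaves a union of faces. These unions and the cut slits partition the square, so one of the unions has odd boundary. Call it $A_{t,s}$.

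We first bound its perimeter. Vertical slits remove at most $\min(t,2\ell(a))$ cells from column $a$ of the tile. At most one column of the tile has $2^{\nu(a)}\ge t$. For each $j$ with $2^j<t$, at most $t/2^{j+1}$ columns have $\nu(a)=j$, and together they lose at most $t/L^2$ cells. Vertical slits thus remove at most $2t$ cells in all, and the same holds for horizontal slits. Hence

$$|\partial A_{t,s}|\le4t+4\cdot4t=20t.$$

At most $4t$ of these edges lie on the outer boundary. Each of those has $r_e\le2\sqrt2/(M-1)\le4/M$, so together they contribute at most $2$ to (13).

For an edge $e$ not on the outer boundary, let $n_t(e)$ count the shifts $s$ with $e\in\partial A_{t,s}$. Put $n_t(e)=0$ on the outer boundary. We have shown that

$$\sum_en_t(e)\,r_e\ge2t,\qquad\sum_en_t(e)\le20t^2.\tag{14}$$

An edge is counted only if it separates two tiles or borders a cut slit. The first happens for one shift, and a slit $S$ is cut for at most $|\partial S|$ shifts. Therefore

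$$n_t(e)\le w_e.\tag{15}$$

Finally put $\psi_e=\sum_tn_t(e)/t$, summing over the $L-2$ scales. By (14), $\sum_e\psi_er_e\ge2(L-2)$. By (14) and (15),

$$\sum_e\frac{\psi_e^2}{w_e}\le2\sum_{t\le t'}\frac1{tt'}\sum_en_t(e)\le40\sum_{t\le t'}\frac t{t'}\le80(L-2).$$

Cauchy–Schwarz now gives $\sum_ew_er_e^2\ge(L-2)/20$. ∎

**Lemma A.3.** *The anchored slit grid has treewidth at most $64L^2$.*

*Proof.* Divide the vertex set recursively into four equal square blocks, down to single vertices. Edges leaving a block of side $2^j$ through a vertical side cross a column $a$ with $\nu(a)\ge j$. If that column has no slits, then $2^j\le2L^2$. Otherwise only the edges at heights congruent to $0$ or $1$ modulo $\ell(a)$ remain, and $\ell(a)\ge2^j/L^2$. In both cases at most $2L^2$ edges leave through that side. The same holds for horizontal sides, so at most $8L^2$ grid edges leave any block.

Use the tree of blocks as the decomposition tree. The bag of a leaf contains its vertex. The bag of any other block contains both ends of every grid edge leaving one of its four children. Add the anchor to every bag.

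The bags receiving a given grid edge form the path between the parents of the leaves of its two ends. Thus every edge is covered, and the bags containing any vertex are connected. Each bag has at most $64L^2+1$ vertices. ∎

**Proof of part 1.** We use the theorem of Chekuri and Chuzhoy [6]: there are absolute constants $c,\kappa>0$ such that every graph of treewidth $k$ has a square grid minor of side at least $ck^\kappa$.

The parameter $\Gamma$ cannot increase when passing to a minor. To transfer an instance from a minor to $G$, give deleted edges weight zero. Give contracted edges the measurement $I$ and a weight tending to infinity. The dual value is at most that of the minor, and by compactness the primal value tends to that of the minor.

The anchored plain grid is a minor of the grid of side $M+2$, obtained by contracting the outer ring. For large $k$ we can therefore take $L\ge c\log k$, and Lemmas A.1 and A.2 give $\Gamma(G)\ge c\log k$. For bounded $k$ the claim follows from $\Gamma(G)\ge1$. ∎

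**Proof of part 2.** Let $L\ge4$ be the largest power of two with $64L^2\le k$. Take the anchored slit grid, with an integer $\Lambda$ large enough for Lemma A.2. All its weights are integers.

Replace each edge $(i,j)$ by $w_{ij}$ internally disjoint paths, each with $T\ge2$ unit-weight edges. The first edge of each path carries $\tilde R_{ij}$ and the others carry $I$. The new graph is simple and planar. Its treewidth is at most $k$, since each path can be attached to the decomposition of Lemma A.3 using bags of size three.

By the triangle inequality and Cauchy–Schwarz, each path costs at least $\|R_i\tilde R_{ij}-R_j\|^2/T$. Hence

$$P\ge\frac{L-2}{40T}.$$

For the relaxation, evaluate the map $Y$ of Lemma A.1 at equally spaced points along each former grid edge. On a path from $o$ to $i$, give every internal vertex the value $Y_i$. This shows that $D\le C/T$. Therefore $P\ge cL\,D\ge c\sqrt k\,D$.

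For the ground truth, choose any rotations at the original vertices. Spread the discrepancy on each path evenly along a shortest geodesic of $\mathrm{SO}(3)$. Every measurement is then within angle $\pi/T$ of its true value, and it remains to take $T\ge\pi/\alpha$. ∎
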